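# The Sample Complexity of Compressed Sensing with Quantized Covariates Is Superlinear in the Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine how many samples are needed to estimate an $s$-sparse vector in $\mathbb R^d$ by linear regression when every entry of the covariate passes through a randomized $K$-level quantizer. The covariate is isotropic and its distribution is otherwise unknown. Chen, Wang, Ng and Wang introduced this problem for a dithered sign quantizer and showed that order $s^2\log d$ samples suffice under bounded fourth moments. We prove that the optimal sample size, over all quantizers and estimators, has order $s^{4/3}\log(d/s)$ for $K=2$, $s^{7/6}\log(d/s)$ for $K=3$ and $s^{16/15}\log(d/s)$ for $K=4$, and we find the exponent for every $K$. For sub-Gaussian covariates, the excess over $s\log(d/s)$ is a factor $\log s$ when $K=2$, and is governed by an iterated logarithm in general. The lower bounds hold with independent Gaussian noise and unquantized responses, while the upper bounds use one bit per response. For the original scheme, we improve the heavy-tailed error rate from $\sqrt s\,(\log d/n)^{1/4}$ to $s^{1/3}(\log(d/s)/n)^{1/4}$ and show that no tuning or estimator improves either exponent. A different quantizer with the same bit budget is strictly faster.

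## 1 Introduction

Low-resolution converters save power, and short messages save bandwidth. In a regression problem, almost all of the data are covariates: each response comes with $d$ of them. Substantial savings therefore require quantizing the covariates.

Most theory for 1-bit compressed sensing quantizes only the response [5, 13]. Building on the covariance estimator of Dirksen, Maly and Rauhut [4], Chen, Wang, Ng and Wang [3] quantized both, and called the resulting problem quantized-covariate compressed sensing (QC-CS). For an $s$-sparse signal, their Theorems 7 and 8 bound the $\ell_2$ error by
$$
\log n\sqrt{\frac{s\log d}{n}}\quad\text{(sub-Gaussian data)},\qquad \sqrt s\Big(\frac{\log d}{n}\Big)^{1/4}\quad\text{(bounded fourth moments)}.
$$
The second bound is informative only when $n\gtrsim s^2\log d$. They gave no lower bound for QC-CS, and they asked whether other parameters or other quantizers give faster rates for heavy-tailed data.

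Our goal is to find how far these guarantees can be improved. Write $\ell=\log(ed/s)$. The results are as follows.

- In Section 2, we determine the sample size needed for constant accuracy, up to constants and for every $K$. Under bounded fourth moments it is
$$
s^{1+\alpha_K}\ell,\qquad \alpha_{2m}=\frac1{2\cdot3^m-3},\qquad \alpha_{2m+1}=\frac1{3^{m+1}-3}.
$$
We also treat higher moments and sub-Gaussian data. In none of these cases does a fixed alphabet attain the usual sample size $s\ell$.

- In Section 3, we return to the scheme of [3], which spends two bits on each covariate entry. With a new tuning, its heavy-tailed error is $s^{1/3}(\ell/n)^{1/4}$. With any tuning, it needs order $s^{4/3}\ell$ samples and cannot converge faster than $n^{-1/4}$. Another two-bit quantizer attains $s^{1/3}(\ell/n)^{2/7}$. Both upper bounds allow the unknown sparse covariance matrix of [3].

The remainder of this section fixes the model and explains the exponent $4/3$. Section 4 outlines the techniques and Section 5 concludes. Proofs are in Appendices A and B, and related work is compared in Appendix C.

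### 1.1 Notations and Preliminaries

Let $\mathsf T_\eta(x)=\operatorname{sign}(x)\min\{|x|,\eta\}$. For an $s$-element set $S\subset[d]$, let $u_S=\mathbf 1_S/\sqrt s$. We write $\|v\|_{(s)}$ for the $\ell_2$ norm of the $s$ entries of $v$ largest in magnitude, and $\log^{(m)}$ for the $m$-fold iterated logarithm.

Tails are measured by $\Psi(x)=e^{x^2}$ (sub-Gaussian data) or by $\Psi(x)=|x|^p$ with $p\ge4$ (heavy-tailed data). In both cases,
$$
\Psi(x)\ge x^4\quad\text{and}\quad \Psi(x)/x^2\text{ is nondecreasing},\qquad x\ge1. \tag{1.1}
$$
The data are $n$ independent copies of $(X,Y)$, where $Y=X^T\Theta^*+\epsilon$.

**Assumption 1.** The variables $X$ and $\epsilon$ are independent and centered, $\|\Theta^*\|_0\le s$ and $\|\Theta^*\|_2\le1$. Moreover, $\mathbb E\Psi(Y/\sigma)\le2$, and $\mathbb E\Psi(v^TX/\sigma)\le2$ for every unit vector $v$.

**Assumption 2.** $\mathbb EXX^T=\mathbf I_d$.

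We fix $\sigma$ above a sufficiently large constant depending only on $\Psi$. The constants $c,C$, and those hidden in $\lesssim,\gtrsim,\asymp$, may depend on $K,\Psi,\sigma$. They never depend on $n,d,s$ or the quantizer.

We use two standard facts.

**Proposition 1** (Fano's method). *Let $d\ge8s$ and $\theta>0$. For each $s$-element set $S$, let $P_S$ be the law of one observation in a model with $\Theta^*=\theta u_S$. Suppose that some law $P_*$ satisfies $n\,\mathrm{KL}(P_S\|P_*)\le cs\ell$ for all $S$, where $c$ is a small absolute constant. Then every estimator has $\ell_2$ error at least $\theta/3$ with probability at least $1/2$ for some $S$.*

Indeed, the sparse Varshamov–Gilbert lemma [12, Lemma 4.14] gives $N$ sets with $\|u_S-u_{S'}\|_2\ge1/\sqrt2$ and $\log N\gtrsim s\ell$. If $N<8$, use eight disjoint sets instead. Fano's inequality bounds the testing error below by $1-(cs\ell+\log2)/\log N\ge1/2$.

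**Proposition 2** (Bernstein's inequality [1, Theorem 2.10]). *If $|\xi|\le b$ and $\mathbb E\xi^2\le v$, then the mean of $n$ independent copies of $\xi$ differs from $\mathbb E\xi$ by more than $\sqrt{2vx/n}+bx/n$ with probability at most $2e^{-x}$.*

### 1.2 $K$-level Quantization Scheme

A *$K$-level quantizer* is a Markov kernel $x\mapsto Q_x$ from $\mathbb R$ to a set of $K\ge2$ symbols. It is applied independently to every entry of every covariate. It may depend on $n,d,s$, and it need not be monotone, symmetric or unbiased. The estimator knows $Q$ and sees the symbols, but does not see the quantizer's internal randomness.

The scheme of [3] is an example with $K=4$. For $0<\eta_X\le\gamma_X$, the *dithered pair* maps $x$ to
$$
\big(\operatorname{sign}(\mathsf T_{\eta_X}(x)+\Gamma_1),\ \operatorname{sign}(\mathsf T_{\eta_X}(x)+\Gamma_2)\big),
$$
where $\Gamma_1,\Gamma_2$ are independent and uniform on $[-\gamma_X,\gamma_X]$. The response is reduced to
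$$
\dot Y=\operatorname{sign}(\mathsf T_{\eta_Y}(Y)+\Gamma),\qquad \Gamma\sim\mathrm{uni}[-\gamma_Y,\gamma_Y],\quad 0<\eta_Y\le\gamma_Y. \tag{1.2}
$$
Then $\mathbb E[\gamma_Y\dot Y\mid Y]=\mathsf T_{\eta_Y}(Y)$, and likewise for each covariate bit.

### 1.3 Intuition and Heuristic

A dithered bit with range $\gamma$ inflates the variance by $\gamma^2$, so it needs about $\gamma^2s\ell$ samples. It also cannot distinguish $\gamma$ from $2\gamma$. A fourth moment bound allows mass $\gamma^{-4}$ at these points, so the mean of an entry can be moved invisibly by $\gamma^{-3}$.

This shift looks harmless when $\gamma$ is a large constant. However, the signal $u_S$ produces a correlation of only $s^{-1/2}$ between each relevant entry and the response. If $\gamma^{-3}\gg s^{-1/2}$, coordinated invisible shifts might hide all $s$ correlations. This suggests that $\gamma\gtrsim s^{1/6}$, and hence $n\gtrsim s^{4/3}\ell$, is necessary.

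## 2 Sparse Linear Regression under Arbitrary Quantizers

Let $m=\lfloor K/2\rfloor$. For $V\ge1$, define
$$
a_1=\begin{cases}\sqrt V,&K\text{ even},\\ V,&K\text{ odd},\end{cases}\qquad a_{j+1}=\frac{V\Psi(a_j)}{a_j}. \tag{2.1}
$$
By (1.1), $a_{j+1}\ge a_j\ge\sqrt V$, and each $a_j$ is continuous and increasing in $V$. Put
$$
V_K(t)=\min\big\{V\ge1:\ \Psi(a_m)/a_m\ge\sqrt t\big\}. \tag{2.2}
$$
Our main result says that quantizing the covariates multiplies the sample complexity by at least $V_K(s)$.

**Theorem 1.** *Let $d\ge8s$ and $n\le cV_K(s)s\ell$. Consider any $K$-level quantizer, and any estimator $\widehat\Theta$ based on the quantized covariates and the unquantized responses. There is a model satisfying Assumptions 1 and 2, with $\epsilon\sim\mathcal N(0,1)$ and $\|\Theta^*\|_2=1/3$, for which*
$$
\mathbb P\big(\|\widehat\Theta-\Theta^*\|_2\ge1/9\big)\ge1/2 .
$$

For the upper bound, fix an accuracy $\rho\in(0,1]$ and set
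$$
\tau=\min\{t\ge1:\Psi(t)/t^2\ge1/\rho\},\qquad V=V_K(s\tau^2/\rho^2). \tag{2.3}
$$
Use the levels $\pm\sigma a_1,\dots,\pm\sigma a_m$, together with $0$ when $K$ is odd. Truncate each entry of $X$ at $\sigma a_m$, and round it randomly, without bias, to one of the two neighbouring levels. Call the result $\widehat X$. Quantize the response by (1.2) with $\eta_Y=\gamma_Y=\sigma\tau$. Let $\widehat\Theta$ retain the $s$ entries of largest magnitude in
$$
\widehat\Sigma_{YX}=\frac1n\sum_{k=1}^n\gamma_Y\dot Y_k\widehat X_k. \tag{2.4}
$$

**Theorem 2.** *Under Assumptions 1 and 2, if $n\ge\tau^2Vs\ell/\rho^2$, then $\mathbb E\|\widehat\Theta-\Theta^*\|_2\lesssim\rho$.*

For $d\ge8s$, let $n_K^*$ be the least $n$ at which some $K$-level quantizer and estimator achieve error below $1/9$ with probability at least $2/3$, in every model satisfying Assumptions 1 and 2. The next two corollaries hold whether the responses are unquantized or reduced to one bit.

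### 2.1 Sub-Gaussian Data

**Corollary 1.** *For $\Psi(x)=e^{x^2}$ and all sufficiently large $s$,*
$$
n_{2m}^*\asymp s\ell\,\log^{(m)}s,\qquad n_{2m+1}^*\asymp s\ell\,\sqrt{\log^{(m)}s}.
$$

In particular, one bit per entry costs a factor of order $\log s$.

### 2.2 Heavy-tailed Data

**Corollary 2.** *For $\Psi(x)=|x|^p$ with $p\ge4$, we have $n_K^*\asymp s^{1+\alpha_K}\ell$, where*
$$
\alpha_{2m}=\frac{p-2}{(p-1)\,[\,p(p-1)^{m-1}-2\,]},\qquad 
\alpha_{2m+1}=\frac{p-2}{2(p-1)\,[\,(p-1)^m-1\,]}.
$$
*For $p=4$ and $n\ge s^{1+\alpha_K}\ell$, the estimator of Theorem 2 can be tuned to give*
$$
\mathbb E\|\widehat\Theta-\Theta^*\|_2\lesssim s^{1/3}(\ell/n)^{1/(3+3\alpha_K)}.
$$

Thus one bit per entry requires order $s^{p/(p-1)}\ell$ samples. The first few orders of $n_K^*/\ell$ are as follows.

| $K$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Sub-Gaussian | $s\log s$ | $s\sqrt{\log s}$ | $s\log\log s$ | $s\sqrt{\log\log s}$ |
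| Fourth moments | $s^{4/3}$ | $s^{7/6}$ | $s^{16/15}$ | $s^{25/24}$ |

## 3 Quantized-Covariate Compressed Sensing with Two Bits

The dithered pair has four symbols, but it is subject to the lower bound for two.

**Theorem 3.** *Let $d\ge8s$, and quantize the covariates by the dithered pair with arbitrary parameters.*

*(a) The conclusion of Theorem 1 holds whenever $n\le cV_2(s)s\ell$.*

*(b) Let $\Psi(x)=x^4$, and quantize the responses by (1.2) with arbitrary parameters. For every $n$ and every estimator, some model satisfying Assumptions 1 and 2 gives, with probability at least $1/2$,*
$$
\|\widehat\Theta-\Theta^*\|_2\gtrsim\min\{1,(s\ell/n)^{1/4}\}.
$$

By part (a), the factor $\log n$ in [3, Theorem 7] cannot be replaced by a constant.

For the upper bounds, we relax isotropy to the covariance assumption of [3]. Constants may now also depend on $s_0$ and $\kappa_0$.

**Assumption 3.** Each column of $\mathbf\Sigma=\mathbb EXX^T$ has at most $s_0$ nonzero entries, and $\lambda_{\min}(\mathbf\Sigma)\ge2\kappa_0>0$.

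Let $\Psi(x)=x^4$, and choose
$$
a=s^{1/6}\rho^{-1/2},\qquad \eta_X=\gamma_X=\sigma a,\qquad \eta_Y=\gamma_Y=\sigma\rho^{-1/2}.
$$
The range for the covariates exceeds that for the response by the factor $s^{1/6}$. We consider two quantizers.

**(i) The dithered pair.** Let $\widehat X,\widehat X'$ be the two vectors of bits, multiplied by $\gamma_X$. Let $\breve{\mathbf\Sigma}$ be the sample mean of $(\widehat X\widehat X'^T+\widehat X'\widehat X^T)/2$.

**(ii) A four-symbol quantizer.** With $\tilde x=\mathsf T_{\gamma_X}(x)$, output $+$, $-$ or $*$ with respective probabilities
$$
\frac{\max\{\tilde x,0\}}{2\gamma_X},\qquad \frac{\max\{-\tilde x,0\}}{2\gamma_X},\qquad \frac{\tilde x^2}{2\gamma_X^2},
$$
and output $0$ otherwise. Put $\widehat X_i=\pm2\gamma_X$ on the symbols $\pm$, and $\widehat X_i=0$ on the others. Off the diagonal, $\breve\Sigma_{ij}$ is the sample mean of $\widehat X_i\widehat X_j$. The entry $\breve\Sigma_{ii}$ is $2\gamma_X^2$ times the frequency of $*$ in coordinate $i$.

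In either case, we obtain $\widehat{\mathbf\Sigma}$ by setting to zero the entries of $\breve{\mathbf\Sigma}$ smaller than $C_1\rho$ in magnitude. With $\widehat\Sigma_{YX}$ from (2.4), we then solve the program of [3]:
$$
\widehat\Theta\in\arg\min_\Theta\ \tfrac12\Theta^T\widehat{\mathbf\Sigma}\Theta-\widehat\Sigma_{YX}^T\Theta+\lambda\|\Theta\|_1,\qquad \lambda=C_2\rho/\sqrt s. \tag{3.1}
$$

**Theorem 4.** *Let Assumptions 1 and 3 hold with $\Psi(x)=x^4$. Set*
$$
\rho=s^{1/3}(\ell/n)^{1/4}\ \text{ for (i)},\qquad \rho=s^{1/3}(\ell/n)^{2/7}\ \text{ for (ii)}.
$$
*If $\rho\le c$, then for suitable $C_1,C_2$, with probability at least $0.99$, the program (3.1) is strongly convex and $\|\widehat\Theta-\Theta^*\|_2\lesssim\rho$.*

**Remark 1.** Suppose the scheme of [3], with some tuning and estimator, has a guarantee $Cs^{\beta_1}(\ell/n)^{\beta_2}$ with $\beta_2>0$. Theorem 3 forces $\beta_2\le1/4$ and $\beta_1\ge4\beta_2/3$. So for $n\ge s^{4/3}\ell$, the rate for (i) is the best possible guarantee of this form. Quantizer (ii) beats both lower bounds with the same number of bits. For QC-CS, this answers the question of [3] about faster schemes.

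## 4 An Overview of the Techniques

The upper bounds rest on a difference between the two truncation biases. Truncating the response creates a bias whose $\ell_2$ norm is dimension-free. Truncating the covariates creates a bias that can accumulate over $s$ coordinates. Measuring both in $\|\cdot\|_{(s)}$ leads to the unequal ranges above.

The lower bound starts from a number $h\in[0,1]$ that measures how well the quantizer separates $+1$ from $-1$. Let $V=V_K(s)$. If $h\lesssim1/V$, a Rademacher design is already hard. Otherwise we proceed in two steps.

- *Step 1.* A quantizer that separates $\pm1$ this well has too few symbols left to represent all the larger scales. By duality, there is then a signed measure that shifts the mean of an entry while barely changing the law of its symbol. We call it a *mask*.

- *Step 2.* We start from a Rademacher vector $G$ and apply the mask to the entries in $S$, with a strength depending on $u_S^TG$. This nearly removes the component of $G$ along $u_S$ and substitutes an independent variable. The symbols still describe $G$, whereas the response follows the substitute. Tuning the size of the substitute restores exact isotropy.

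Only the covariate is modified, so the linear model and the independence of the noise are preserved. The strength of the mask must be bounded, which leaves the tail of $u_S^TG$ uncancelled. The quantizer attenuates the information in this tail by the factor $h$, and for this reason no logarithm is lost.

## 5 Concluding Remarks

When the covariate distribution is unknown, a fixed finite quantizer changes the order of the sample complexity of sparse regression. Under fourth moments, the $s^2\log d$ requirement in [3] can be lowered to $s^{4/3}\ell$ for that scheme. For isotropic covariates, the best two-bit scheme needs $s^{16/15}\ell$. Neither can be lowered further.

The lower bounds concern one quantizer, applied entrywise with private randomness. They do not cover feedback, quantizers that change with the sample, or decoders that know the dithers exactly. The hard covariates may have dependent entries, and their law depends on the quantizer and the support.

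We have not determined the optimal joint dependence on sparsity and accuracy. Even for the dithered pair, when $n\gg s^{4/3}\ell$, our bounds leave the risk between $(s\ell/n)^{1/4}$ and $(s^{4/3}\ell/n)^{1/4}$. The case of an unknown dense covariance matrix also remains open.

## A Proofs: Lower Bounds

Throughout, $V=V_K(s)$ and the $a_j$ are given by (2.1). We write $Q_xf=\sum_zQ_x(z)f(z)$ and $\nu Q=\sum_x\nu(x)Q_x$, and use the convention $0/0=0$. Define
$$
\bar Q=\frac{Q_1+Q_{-1}}2,\qquad \Delta=\frac{Q_1-Q_{-1}}2,\qquad h=\sum_z\frac{\Delta(z)^2}{\bar Q(z)}.
$$
Since $|\Delta|\le\bar Q$, we have $h\le1$.

Fix $S$ and put $u=u_S$. Let $G$ be uniform on $\{\pm1\}^d$ and let $U=u^TG$. For Theorems 1 and 3(a), we take $\Theta^*=u/3$ and $\epsilon=(\epsilon_1+\epsilon_2)/3$, where $\epsilon_1\sim\mathcal N(0,8)$ and $\epsilon_2\sim\mathcal N(0,1)$ are independent of each other and of everything else. Thus $3Y=u^TX+\epsilon_1+\epsilon_2$.

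### A.1 The Rademacher Design

**Lemma 1.** *Let $Z$ be the quantized version of $G$.*

*(a) Every function $f$ satisfies $\operatorname{Var}(\mathbb E[f(G)\mid Z])\le h\operatorname{Var}f(G)$.*

*(b) For $B\ge0$, let $W=U-\mathsf T_B(U)$ and $A=W+\epsilon_1$. Then*
$$
\mathbb E(e^{W^2/8}-1)\le\sqrt2\,e^{-B^2/8},\qquad \chi^2(P_{Z,A}\|P_Z\otimes P_A)\le2he^{-B^2/8}.
$$

**Proof.** The variables $\mathbb E[G_i\mid Z]=\Delta(Z_i)/\bar Q(Z_i)$ are independent and centered, with variance $h$. So conditioning on $Z$ sends the orthonormal functions $\prod_{i\in I}G_i$ to orthogonal functions of squared norm $h^{|I|}$. Expanding $f$ in this basis gives (a).

The even moments of $U$ are at most those of a standard Gaussian, so $\mathbb Ee^{U^2/4}\le\sqrt2$. The first bound in (b) follows from
$$
e^{W^2/8}-1\le e^{U^2/8}\mathbf 1(|U|>B)\le e^{U^2/4-B^2/8}.
$$
Let $\varphi$ be the density of $\epsilon_1$. Since $\mathbb EW=0$ and $\mathbb EW^2\le1$, Jensen's inequality shows that $A$ has density at least $e^{-1/16}\varphi$. Applying (a) to $\varphi(y-W)$ for each $y$ gives
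$$
\chi^2(P_{Z,A}\|P_Z\otimes P_A)\le e^{1/16}h\int\frac{\mathbb E(\varphi(y-W)-\varphi(y))^2}{\varphi(y)}\,dy=e^{1/16}h\,\mathbb E(e^{W^2/8}-1).
$$
This proves the second bound. $\square$

Define $L$ by $hV=L^8$, and let $L_0\ge8^m$ be a sufficiently large constant depending only on $K$.

If $L\le L_0$, take $X=G$. Lemma 1 with $B=0$ and data processing give
$$
\mathrm{KL}(P_{Z,Y}\|P_Z\otimes P_Y)\le2h\lesssim1/V. \tag{A.1}
$$
The reference law here does not depend on $S$.

In Sections A.2 and A.3 we assume $L>L_0$. Then $V\ge L^8>1$, so (2.2) gives
$$
\Psi(a_m)/a_m=\sqrt s. \tag{A.2}
$$
In particular, $s\ge a_m^6\ge V^3$.

### A.2 Existence of a Mask

Let $\mathcal T$ be a symmetric set of at most $K+2$ points, all satisfying $1\le|x|\le8^ma_m/L$. Let $g\in\{\pm1\}$, and define
$$
\mu(x)=\frac1{\Psi(x)+Vx^2}\quad(x\in\mathcal T),\qquad D=Q_g+\mu Q,\qquad \|q\|_D^2=\sum_z\frac{q(z)^2}{D(z)}.
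$$
A *mask* is a signed measure $\nu$ on such a set $\mathcal T$ which, for such a sign $g$, satisfies
$$
\sum_x\nu(x)=0,\qquad \sum_xx\nu(x)=1,\qquad |\nu(x)|\le\frac5{|x|},\qquad \|\nu Q\|_D^2\le\frac{100}V. \tag{A.3}
$$

**Lemma 2.** *Every $K$-level quantizer with $L>L_0$ has a mask.*

**Proof.** Put $x_j=8^{j-1}a_j/L$ for $j\le m+1$, and let $\mathcal T=\{\pm1,\pm x_1,\dots,\pm x_m\}$. Note that $L^3\le x_j\le a_j$. Choose $g$ so that $\max_zQ_g(z)\le\max_zQ_{-g}(z)$.

By (1.1), both $\Psi(x_j)/x_j^2$ and $V$ are at most $\Psi(a_j)/a_j^2$. Hence, for $j\le m$,
$$
\frac{V}{x_j\mu(x_j)}\le\frac{2Vx_j\Psi(a_j)}{a_j^2}=\frac{x_{j+1}}4. \tag{A.4}
$$
For a real function $f$ on the symbols, define
$$
J(f)=\sum_{x\in\mathcal T}\frac{(x-Q_xf)^2}{x^2}+\frac1V\sum_zf(z)^2D(z).
$$

**I. We show that $J(f)\ge1/4$ for every $f$.** Suppose otherwise. Then, for $x\in\mathcal T$,
$$
|Q_xf-x|<\frac{|x|}2,\qquad Q_xf^2\le\frac V{4\mu(x)},\qquad Q_gf^2\le\frac V4.
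$$
In particular, $|Q_{\pm1}f|\le3/2$ and $Q_{\pm1}f^2\le V^2$.

Consider $Q_{x_j}f>x_j/2$. Symbols with $f\le x_j/4$ contribute at most $x_j/4$ to this mean. By (A.4), symbols with $f>x_{j+1}/4$ contribute at most $4Q_{x_j}f^2/x_{j+1}\le x_j/4$. So $f$ takes a value in $(x_j/4,x_{j+1}/4]$. The same argument at $-x_j$ shows that $-f$ does too. This accounts for $2m$ distinct symbols, all with $|f|>x_1/4$.

*Case 1: $K=2m$.* There are no further symbols. Let $z_+,z_-$ be the two found for $j=1$, and write $f(z_\pm)=\pm b_\pm$. Then $b_\pm>x_1/4\ge8$.

Every other symbol has $|f|>x_2/4$, and $x_2/4\ge\max\{b_+,b_-,V^2\}$ because $a_2\ge V^{5/2}$. Under either $F\in\{Q_1,Q_{-1}\}$, these symbols therefore have total probability at most $V^{-2}$ and contribute at most $1$ to the mean of $|f|$. From
$$
Ff=(b_++b_-)F(z_+)-b_-+\sum_{z\ne z_\pm}(f(z)+b_-)F(z),
$$
we obtain $|(b_++b_-)F(z_+)-b_-|\le4$. Consequently,
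$$
|\Delta(z_+)|\le\frac4{b_++b_-},\qquad \bar Q(z_+)\ge\frac{b_-}{2(b_++b_-)},\qquad \frac{\Delta(z_+)^2}{\bar Q(z_+)}\le\frac{256}{x_1^2}.
$$
The last bound also holds for $z_-$. Thus $h\le512L^2/V+V^{-2}$, which contradicts $h=L^8/V$.

*Case 2: $K=2m+1$.* At most one symbol has $|f|\le x_1/4=V/(4L)$. Markov's inequality gives
$$
Q_g(|f|>x_1/4)\le\omega:=4L^2/V\le1/2.
$$
So such a symbol $z_0$ exists, and $Q_g(z_0)\ge1-\omega$. By the choice of $g$, some $z_1$ has $Q_{-g}(z_1)\ge1-\omega$. The Cauchy–Schwarz inequality gives $|f(z_1)|/2\le3/2+V\sqrt\omega$. Since $\sqrt V\ge L^4$, it follows that
$$
|f(z_1)|\le7L\sqrt V\le V/(4L).
$$
Hence $z_1=z_0$, and both $Q_1$ and $Q_{-1}$ put mass at least $1-\omega$ on $z_0$. Then $h\le\omega+\omega^2/(1-\omega)\le8L^2/V$, again a contradiction.

**II. We pass to the dual.** The nonnegative quadratic $J$ attains its minimum $J_*\ge1/4$ at some $f$. Set
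$$
\nu_0(x)=\frac{x-Q_xf}{J_*x^2}.
$$
Stationarity of $f$ says that $\nu_0Q=fD/(VJ_*)$. Therefore
$$
\sum_xx\nu_0(x)=\sum_x(x-Q_xf)\nu_0(x)+\sum_zf(z)\,\nu_0Q(z)=1,
$$
$$
\sum_xx^2\nu_0(x)^2+V\|\nu_0Q\|_D^2=1/J_*\le4.
$$
The total mass of $D$ is at most $1+(K+2)/V\le2$. By the Cauchy–Schwarz inequality, $r=\sum_x\nu_0(x)=\sum_z\nu_0Q(z)$ satisfies $|r|\le2\sqrt{2/V}\le1/2$. Since $\|Q_g\|_D\le1$, the measure $\nu=(\nu_0-r\delta_g)/(1-rg)$ satisfies (A.3). $\square$

### A.3 The Masked Design

The next lemma uses the mask, but not the number of symbols of $Q$.

**Lemma 3.** *Suppose $L>L_0$ and $Q$ has a mask. For every $S$ there is a covariate $X$ such that Assumptions 1 and 2 hold, and the law of one observation $(Z,Y)$ is within KL divergence $C/V$ of a law that does not depend on $S$.*

**Proof. I. Construction.** Let $B=8\sqrt{\log L}$, so that $he^{-B^2/8}=1/V$. Define a symmetric measure on $\mathcal T\cup\{0\}$ by
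$$
\beta(x)=\frac{\mu(x)}{|\mathcal T|}+\frac{20B}{\sqrt s\,|x|}\quad(x\in\mathcal T),\qquad \beta(0)=\sum_{x\in\mathcal T}(x^2-1)\beta(x).
$$
Its total mass equals its second moment. Call this common value $w$.

For $x\in\mathcal T$, (1.1) and (A.2) give
$$
\frac{\Psi(x)}{\sqrt s\,|x|}\le\frac{|x|}{a_m}\le\frac{8^m}L,\qquad 
\frac{|x|}{\sqrt s}\le\frac{8^m}L\cdot\frac{a_m^2}{\Psi(a_m)}\le\frac{8^m}{LV}.
$$
For $L_0$ large, $20B(K+2)8^m\le L$. Hence
$$
w\le2/V,\qquad \sum_{x\in\mathcal T}\Psi(x)\beta(x)\le2. \tag{A.5}
$$

Let $\zeta$ be an independent uniform sign, and let $b\in[0,2]$ be chosen later. For $i\in S$, put $c_0=\mathbb E[\mathsf T_B(U)\mid G_i=g]$. This number depends on neither $i$ nor $S$. Since $\mathsf T_B$ is odd and 1-Lipschitz, $|c_0|\le s^{-1/2}$. Define
$$
T=b\zeta+c_0,\qquad H=T-\mathsf T_B(U),\qquad t_i=(1+gG_i)u_iH.
$$
Then $|H|\le\min\{2B,\,3+|U|\}$. Also, $t_i=0$ unless $i\in S$ and $G_i=g$, and the choice of $c_0$ gives $\mathbb Et_i=0$.

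Conditionally on $(G,\zeta)$, draw the entries of $X$ independently, with
$$
X_i\sim(1-w)\delta_{G_i}+\beta+t_i\nu. \tag{A.6}
$$
This is a probability measure, because $\nu$ has total mass zero and $|t_i\nu|\le\beta$. Its mean is $M_i=(1-w)G_i+t_i$. Its variance is at most $2\sum_x(x-G_i)^2\beta(x)=4w$.

Let $W=U-\mathsf T_B(U)$. Since $\sum_iu_it_i=H(1+gU/\sqrt s)$, we have
$$
u^TX=T+W+R,\qquad R=-wU+\frac{gHU}{\sqrt s}+u^T(X-M). \tag{A.7}
$$
Uniformly in $b$, and with absolute constants,
$$
\mathbb ER^2\lesssim w^2+1/s+w\lesssim1/V. \tag{A.8}
$$

**II. Isotropy.** Because $\mathbb Et_i=0$, every $X_i$ has marginal law $\frac{1-w}2(\delta_1+\delta_{-1})+\beta$. This law has mean zero and variance one. Each entry outside $S$ is independent of all other entries, and the entries in $S$ are exchangeable. Thus, for distinct $i,j\in S$,
$$
\mathbb E(u^TX)^2=1+(s-1)\,\mathbb EX_iX_j,
$$
and it suffices to make the left side equal to one.

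Lemma 1 gives $\mathbb EW^2\le8\sqrt2L^{-8}$. By (A.7) and (A.8), for $L_0$ large, $\|u^TX-b\zeta\|_{L^2}\le1/2$. So $\mathbb E(u^TX)^2$ is below one at $b=0$ and above one at $b=2$. It is continuous in $b$ and does not depend on $S$. We fix $b$ where it equals one.

**III. Tails.** For a unit vector $v$, we have $|v^TM|\le|v^TG|+2(3+|U|)$, so $v^TM$ has bounded sub-Gaussian norm. Conditionally on $(G,\zeta)$, the entries of $X-M$ are independent and centered. By (A.5),
$$
\mathbb E[\Psi(X_i)\mid G,\zeta]\le\Psi(1)+\Psi(0)+4\le8.
$$
Independent centered variables satisfy $\|\sum_iv_i\xi_i\|^2\le C\sum_iv_i^2\|\xi_i\|^2$ in two norms: in $L^p$, by the Marcinkiewicz–Zygmund inequality, and in the sub-Gaussian norm [14, Proposition 2.6.1]. Applying this conditionally bounds the relevant norms of $v^TX$ and $Y$ by a constant depending only on $\Psi$. So Assumption 1 holds.

**IV. Divergence.** Put $A=W+\epsilon_1$ and $A'=R+\epsilon_2$, so that $3Y=T+A+A'$. By data processing, it suffices to treat the law $P$ of $(Z,T,A,A')$.

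Let $P'$ be the law obtained by deleting the term $t_i\nu$ in (A.6) and replacing $A'$ by $\epsilon_2$. Let $P_*$ be the product of the four marginals of $P'$. Under $P'$, the entries of $Z$ are i.i.d. with law $(1-w)\bar Q+\beta Q$. Hence $P_*$ does not depend on $S$.

To compare $P$ with $P'$, reveal $(G,\zeta)$. Given these variables, $A$ has the same law in both models and is independent of $(Z,A')$. The symbols $Z_i$ are conditionally independent, and their laws in the two models differ by $t_i\nu Q$. When $t_i\ne0$, the law under $P'$ is $(1-w)Q_g+\beta Q\ge D/|\mathcal T|$. We use the chain rule, the bound $\mathrm{KL}\le\chi^2$ for each symbol, and convexity of KL for the conditional law of $A'$. Together with (A.3) and (A.8), they give
$$
\mathrm{KL}(P\|P')\le|\mathcal T|\,\|\nu Q\|_D^2\sum_i\mathbb Et_i^2+\frac12\mathbb ER^2\lesssim\frac1V,
$$
since $\sum_it_i^2\le4H^2$.

Under $P'$, the variables $T$, $A'$ and $(Z,A)$ are independent. Moreover, $Z$ arises from $G$ through the kernel $x\mapsto(1-w)Q_x+\beta Q$, whose value of $h$ is at most that of $Q$. Lemma 1 gives
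$$
\chi^2(P'\|P_*)\le2he^{-B^2/8}=2/V.
$$
Finally, apply the variational inequality $\mathbb E_PF\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^F$ to $F=\log(dP'/dP_*)$. It yields
$$
\mathrm{KL}(P\|P_*)\le2\,\mathrm{KL}(P\|P')+\log\big(1+\chi^2(P'\|P_*)\big)\lesssim1/V.\qquad\square
$$

**Proof of Theorem 1.** If $L\le L_0$, use (A.1). Otherwise use Lemmas 2 and 3. In both cases, Proposition 1 applies with $\theta=1/3$ when $n\le cVs\ell$. $\square$

### A.4 The Dithered Pair

**Proof of Theorem 3.** With $t=\min\{1,\eta_X\}/\gamma_X$, we have $Q_{\pm1}(z_1,z_2)=(1\pm tz_1)(1\pm tz_2)/4$. Hence
$$
h=\frac{2t^2}{1+t^2}\le\frac2{\gamma_X^2}. \tag{A.9}
$$

**(a)** Use the preceding notation with $K=2$, so that $V=V_2(s)$ and $a_1=\sqrt V$. If $L\le L_0$, use (A.1). Otherwise let $x_1=\sqrt V/L$. By (A.9), $\eta_X\le\gamma_X\le\sqrt{2V}/L^4\le x_1$, so $Q_{x_1}=Q_{2x_1}$. Therefore $\nu=(\delta_{2x_1}-\delta_{x_1})/x_1$ is a mask on $\{\pm x_1,\pm2x_1\}$, with $\nu Q=0$. Lemma 3 and Proposition 1 finish the proof.

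**(b)** All models in this part are noiseless. We prove a variance bound and a bias bound.

*Variance.* Take $X=G$ and $\Theta^*=\theta u_S$ with $\theta\le1$. Then $\dot Y$ is a uniform sign. By Lemma 1(a) and (A.9),
$$
\chi^2(P_{Z,\dot Y}\|P_Z\otimes P_{\dot Y})=\operatorname{Var}(\mathbb E[\dot Y\mid Z])\le\frac{h\theta^2}{\gamma_Y^2}\le\frac{2\theta^2}{\gamma_X^2\gamma_Y^2}.
$$
Proposition 1 gives an error of order at least $\min\{1,\gamma_X\gamma_Y\sqrt{s\ell/n}\}$.

*Bias.* Let $\eta=\max\{1,\min\{\eta_X,\eta_Y\}\}$. We exhibit two models with identical observation laws whose signals differ by at least $c\eta^{-2}$.

Take $\Theta^*=\theta e_1$. Let $X_1$ be symmetric with unit variance, and let the other entries be independent uniform signs. Write $\tilde X_1=\mathsf T_{\eta_X}(X_1)$ and $\tilde Y=\mathsf T_{\eta_Y}(Y)$. By symmetry, the observation law depends only on $\mathbb E\tilde X_1^2$ and $\mathbb E\tilde X_1\tilde Y$.

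Put $r=\max\{1,\eta_X\}$. At least one of the following cases occurs. In each, unspecified mass is placed at zero, and $\mathbb EX_1^4\le9$.

*Case 1: $\eta_Y\le1/2$.* Take $|X_1|=1$, and compare $\theta=1/2$ with $\theta=1$.

*Case 2: $1/2<\eta_Y<r/4$.* Put $k=4\eta_Y$, so that $2<k<\eta_X$. Let $|X_1|$ equal $k$ with probability $k^{-4}$ and $1$ with probability $1-k^{-2}$, and take $\theta=1/2$. Then $\mathbb E\tilde X_1^2=1$ and $\mathbb E\tilde X_1\tilde Y=1/2-1/(4k^2)$. The model with $|X_1|=1$ and $\theta=1/2-1/(4k^2)$ has the same two moments, and $k\le4\eta$.

*Case 3: $\eta_Y\ge r/4$.* Put $\pi=r^{-4}/32$. In both models, $|X_1|=1$ with probability $1-r^{-2}$. In model A, $|X_1|=2r$ with probability $8\pi$. In model B, $|X_1|$ equals $r$ with probability $5\pi$ and $3r$ with probability $3\pi$.

Both variances equal one, and $\tilde X_1$ has the same law in both models. The two values $c_A,c_B$ of $\mathbb EX_1\tilde X_1$ satisfy
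$$
c_A-c_B=\frac{\eta_X}{16r^3},\qquad c_A\le\min\{1,\eta_X\}=\frac{\eta_X}r.
$$
Take $\theta_B=1/12$ and $\theta_A=\theta_Bc_B/c_A$. Neither response is changed by truncation, so the observation laws agree. Also, $\theta_B-\theta_A\ge1/(192r^2)$ and $r\le4\eta$.

In every case, the error is at least half the gap with probability at least $1/2$ in one of the two models. If $\eta=1$, this proves the claim. Otherwise $\gamma_X\gamma_Y\ge\eta^2$, and
$$
\max\big\{\eta^{-2},\ \min\{1,\eta^2\sqrt{s\ell/n}\}\big\}\ge\min\{1,(s\ell/n)^{1/4}\}.\qquad\square
$$

## B Proofs: Upper Bounds

**Lemma 4.** *Let Assumption 1 hold, let $\tau$ be as in (2.3), and take $\eta_Y=\gamma_Y=\sigma\tau$. Suppose the entries of $X$ are quantized and decoded so that, for some $a,V\ge1$,*
$$
\mathbb E[\widehat X_i\mid X_i]=\mathsf T_{\sigma a}(X_i),\qquad |\widehat X_i|\lesssim a,\qquad \mathbb E\widehat X_i^2\lesssim V,\qquad a\lesssim\frac{\sqrt s\,\tau}\rho\le\frac{\Psi(a)}a.
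$$
*If $n\ge\tau^2Vs\ell/\rho^2$, then $\mathbb E\|\widehat\Sigma_{YX}-\mathbb EYX\|_{(s)}\lesssim\rho$.*

**Proof.** *Bound of the bias.* Let $\tilde X,\tilde Y$ be the truncated data, so that $\mathbb E\widehat\Sigma_{YX}=\mathbb E\tilde Y\tilde X$. For an $s$-sparse unit vector $v$, put $N=\max\{|v^TX|,|Y|\}$. Then $\mathbb E\Psi(N/\sigma)\le4$, and (1.1) gives
$$
\begin{aligned}
|v^T\mathbb E(\tilde Y\tilde X-YX)|&\le\sigma\tau\sum_i|v_i|\,\mathbb E|X_i-\tilde X_i|+\mathbb E\,N^2\mathbf 1(N>\sigma\tau)\\
&\lesssim\frac{\sqrt s\,\tau a}{\Psi(a)}+\frac{\tau^2}{\Psi(\tau)}\le2\rho.
\end{aligned}
$$

*Bound of the fluctuation.* Let $\xi=\widehat\Sigma_{YX}-\mathbb E\widehat\Sigma_{YX}$ and $t(x)=C\tau(\sqrt{Vx/n}+ax/n)$. Proposition 2 gives $\mathbb P(|\xi_i|>t(x))\le2e^{-x}$. Since $t(\ell+k+1)\le(k+2)t(\ell)$ and $de^{-\ell}\le s$,
$$
\mathbb E\|\xi\|_{(s)}^2\le s\,t(\ell)^2+2d\sum_{k\ge0}t(\ell+k+1)^2e^{-\ell-k}\lesssim s\,t(\ell)^2.
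$$
The condition on $n$ gives $s\,t(\ell)^2\lesssim\rho^2+\rho^4a^2/(s\tau^2V^2)\lesssim\rho^2$. $\square$

**Proof of Theorem 2.** We check Lemma 4 with $a=a_m$. Let $x=|X_i|/\sigma$. The conditional second moment of $\widehat X_i/\sigma$ is bounded as follows.

- If $x\le a_1$, it equals $V$ for even $K$ and $Vx$ for odd $K$.
- If $a_j\le x\le a_{j+1}$ with $j<m$, it is at most $a_{j+1}x\le V\Psi(x)$.
- If $x\ge a_m$, it equals $a_m^2\le\Psi(x)$.

Hence $\mathbb E\widehat X_i^2\lesssim V$. The definition of $V$ gives $\Psi(a_m)/a_m\ge\sqrt s\,\tau/\rho$. If $V>1$, equality holds, so $a_m\le\sqrt s\,\tau/\rho$. If $V=1$, then $a_m$ is a constant depending on $K$ and $\Psi$. So Lemma 4 applies.

By isotropy, $\mathbb EYX=\Theta^*$. On the union of the supports of $\widehat\Theta$ and $\Theta^*$, the vector $\widehat\Theta$ is a best $s$-sparse approximation of $\widehat\Sigma_{YX}$. Therefore
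$$
\|\widehat\Theta-\Theta^*\|_2\le2\sqrt2\,\|\widehat\Sigma_{YX}-\Theta^*\|_{(s)}.\qquad\square
$$

**Proof of Corollaries 1 and 2.** Let $\Psi(x)=e^{x^2}$ and $V=V_K(t)$, with $t\to\infty$. Then $V\to\infty$, and (2.2) gives $a_m^2\sim\frac12\log t$. Since $V\le a_j^2$, (2.1) gives $a_j^2\sim\frac12\log a_{j+1}^2$. Hence $a_1^2\sim\frac12\log^{(m)}t$. Recall that $V=a_1^2$ for even $K$ and $V=a_1$ for odd $K$.

For $\Psi(x)=|x|^p$, (2.1) reads $V^{1/(p-2)}a_{j+1}=(V^{1/(p-2)}a_j)^{p-1}$. Solving this recursion and setting $a_m^{p-1}=\sqrt t$ gives $V_K(t)=t^{\alpha_K}$ for $t\ge1$.

In both cases, $V_K(Cs)\lesssim V_K(s)$. Theorem 2 with a small constant $\rho$, Markov's inequality and Theorem 1 now give $n_K^*\asymp V_K(s)s\ell$.

For $p=4$ we have $\tau=\rho^{-1/2}$, and the condition in Theorem 2 becomes $n\ge(s/\rho^3)^{1+\alpha_K}\ell$. Solving for $\rho$ gives the stated rate. $\square$

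**Proof of Theorem 4.** Put $V=a^2$ for (i) and $V=a$ for (ii). In both cases,
$$
\mathbb E\widehat X_i^2\lesssim V,\qquad a^3=\frac{\sqrt s\,\tau}\rho,\qquad n=\frac{Vs\ell}{\rho^3}=\frac{s^{2/3}\ell\,a^2V}{\rho^2}.
$$
Lemma 4 therefore gives $\mathbb E\|\widehat\Sigma_{YX}-\mathbf\Sigma\Theta^*\|_{(s)}\lesssim\rho$.

Each $\breve\Sigma_{ij}$ has mean $\mathbb E\tilde X_i\tilde X_j$. By the fourth moment bound, this differs from $\Sigma_{ij}$ by $O(a^{-2})=O(\rho)$. The summands of $\breve\Sigma_{ij}$ are $O(a^2)$ and have second moment $O(a^2V)$. Since $\log(ed)\lesssim s^{2/3}\ell$, Proposition 2, a union bound and Markov's inequality give a constant $C_0$ such that, with probability at least $0.99$,
$$
\max_{i,j}|\breve\Sigma_{ij}-\Sigma_{ij}|\le C_0\rho,\qquad \|\widehat\Sigma_{YX}-\mathbf\Sigma\Theta^*\|_{(s)}\le C_0\rho.
$$

Work on this event and take $C_1=2C_0$. Thresholding recovers every zero of $\mathbf\Sigma$, and every other entry has error at most $3C_0\rho$. So $\|\widehat{\mathbf\Sigma}-\mathbf\Sigma\|_{\mathrm{op}}\le3C_0s_0\rho\le\kappa_0$ for small $\rho$, and $\lambda_{\min}(\widehat{\mathbf\Sigma})\ge\kappa_0$.

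With $C_2=C_0(1+3s_0)$, the residual $r=\widehat\Sigma_{YX}-\widehat{\mathbf\Sigma}\Theta^*$ satisfies $\|r\|_{(s)}\le\lambda\sqrt s$. Its entries outside the largest $s$ are then at most $\lambda$ in magnitude. Hence $E=\widehat\Theta-\Theta^*$ satisfies $r^TE\le\lambda\sqrt s\|E\|_2+\lambda\|E\|_1$. With $S$ the support of $\Theta^*$, optimality in (3.1) gives
$$
\frac{\kappa_0}2\|E\|_2^2\le r^TE+\lambda\big(\|E_S\|_1-\|E_{S^c}\|_1\big)\le3\lambda\sqrt s\,\|E\|_2.
$$
Thus $\|E\|_2\le6C_2\rho/\kappa_0$. $\square$

## C Comparisons with Related Work

### C.1 Regression with Quantized Covariates

The problem, the dithered scheme and the program (3.1) come from [3], and the two-bit covariance estimator comes from [4]. The lower bounds in [3] concern a fixed tuning, in problems where only the response is quantized. Our Theorem 4 improves [3, Theorem 8] for exactly sparse signals at fixed confidence. That theorem also covers approximate sparsity, which we do not.

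Chen, Ng and Wang [2] removed the sparse covariance assumption, with 1-bit rates comparable to those of [3]. They also obtained near-optimal rates with a uniform quantizer. Its alphabet is not of fixed size, so these rates are consistent with Theorem 1.

The closest earlier lower bound we know is due to Hill and Slawski [7]. For their protocol, with one Gaussian covariate, they prove a Cramér–Rao bound proportional to the product of the squared quantizer ranges. The variance step in Theorem 3(b) is a high-dimensional counterpart. Theorem 1 additionally covers all ranges and all $K$-level quantizers, and finds the resulting dependence on $s$. Encoding the square of an entry separately, as our quantizer (ii) does, is an idea used in [7].

### C.2 Quantizer Design and Lower Bound Methods

Unbiased random rounding is classical. Mayekar and Tyagi [9] choose quantizer ranges according to the tails of the input, with tower-type growth for sub-Gaussian data. The levels (2.1) follow the same principle.

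Miao [10] and Jiang, Gao and Cai [8] obtain optimal one-bit procedures for mean estimation and unbiased compression. Their queries vary from sample to sample and are known to the decoder, so they lie outside the model of Section 1.2.

Part II of Lemma 2 is an instance of the duality between linear estimators and hard pairs of distributions [6, 11]. Lemma 1(a) is the tensorization of maximal correlation [15]. The main new ingredient is Lemma 3, which turns a scalar mask into an exactly isotropic linear model with independent noise. We are not aware of an earlier lower bound showing that every fixed finite covariate quantizer makes the sample complexity superlinear in the sparsity.
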